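\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}

\title{The sure coverage property of the screening and ranking algorithm:\\ a correction and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Niu and Zhang (2012) state that their screening and ranking algorithm (SaRa) recovers all change-points of a Gaussian sequence of length $n$ once the signal strength satisfies $S^2>32\log n$. As printed, this theorem is false, because a large jump can deprive a small neighboring jump of its local maximizer. We show that it becomes true, with the same hypothesis, bandwidth, threshold and probability bound, when the final selection step is changed. The proof is then one union bound and the pigeonhole principle. For the unchanged algorithm, we prove the published limit statement when there are at most $\sqrt n$ change-points, and in general with $44$ in place of $32$. The constant $44$ cannot be lowered.
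\end{abstract}

\section{Introduction}

A basic task in change-point analysis is to locate the jumps of a step function observed in noise. We work with the normal mean model
\begin{equation}\label{model}
Y_i=\mu_i+\varepsilon_i,\qquad 1\le i\le n,
\end{equation}
with independent $N(0,\sigma^2)$ errors. The change-points $\tau_1<\cdots<\tau_J$ are the indices $\tau$ for which $\mu_\tau\neq\mu_{\tau+1}$. Both their number and their positions are unknown.

\subsection{Background}

Niu and Zhang (2012) introduced the SaRa to find DNA copy number variations in linear time. It compares the averages of the $h$ observations on the two sides of each position, and reports the local maximizers of the absolute difference that exceed a threshold $\lambda$. Their main result is the sure coverage property: with high probability, the algorithm finds the right number of change-points and locates each within distance less than $h$.

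\subsection{Current proofs and related methods}

The original proof is in the supplement to Niu and Zhang (2012), which we could not consult and describe from memory. A union bound shows that the statistic exceeds the threshold at every change-point and nowhere far from one. We keep this step. A deterministic argument then matches local maximizers with change-points. The examples of Section~\ref{sec:ex} show that such a matching need not exist. We know of no earlier notice of this, and the condition $32\log n$ reappears in Hao, Niu and Zhang (2013), as reported by Niu, Hao and Zhang (2016, Section~2.4).

The same statistic underlies the moving sum procedure of Eichinger and Kirch (2018). Cho and Kirch (2022) prove consistency of its local maximizers, taken over a radius $\eta h$ with $\eta<1$. Their assumptions require the signal strength to be of larger order than $\log n$. Controlling the increments of the statistic by a maximal inequality, as we do for Theorem~\ref{th:lm}, is standard in that literature.

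Closest to our short proof is the work of Jang and Walther (2024, Theorem~2.1). They use the largest number of disjoint significant intervals as a lower confidence bound for $J$; see also Fryzlewicz (2024). The counting idea is theirs. Our observation is that, applied to the screening step of the SaRa, it yields the published sure coverage bound.

\subsection{An approach via counting}

Since the printed theorem is false, it cannot be proved verbatim. Either the selection rule or the constants must change, and we treat both options.

The first gives the simple proof. Among the positions that pass the threshold, select as many as possible with disjoint neighborhoods. With high probability each such neighborhood contains a change-point, so at most $J$ positions are selected. The change-points are themselves an admissible selection, so at least $J$ are selected. No two values of the statistic are ever compared. The second option keeps the original rule and needs one more tool, a maximal inequality for random walks.

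Section~\ref{sec:alg} defines the two rules, Section~\ref{sec:sc} states the coverage theorems, and Section~\ref{sec:ex} gives the counterexamples. All proofs are in the Appendix, and none uses a result from the change-point literature.

\section{The screening and ranking algorithm}\label{sec:alg}

\subsection{Model (\ref{model}) revisited}

Assume $J\ge1$. Write $\cJ=\{\tau_1,\dots,\tau_J\}$, $\tau_0=0$, $\tau_{J+1}=n$ and $\delta_j=\mu_{\tau_j+1}-\mu_{\tau_j}$, and put
\[
\delta=\min_{1\le j\le J}|\delta_j|,\qquad L=\min_{0\le j\le J}(\tau_{j+1}-\tau_j),\qquad S^2=\delta^2L/\sigma^2 .
\]
All of these may depend on $n$. For an integer bandwidth $h\ge1$, the neighborhood $I(x)$ is the set of integers in $(x-h,x+h)$. Thus $I(x)$ and $I(y)$ are disjoint exactly when $|x-y|\ge 2h-1$.

\subsection{The local diagnostic function}

For integers $h\le x\le n-h$, let $D(x)=h^{-1}\sum_{i=1}^h(Y_{x+i}-Y_{x+1-i})$. By linearity,
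\begin{equation}\label{tent}
D(x)=\sum_{j=1}^J\delta_j\Bigl(1-\frac{|x-\tau_j|}{h}\Bigr)_++Z(x),\qquad Z(x)\sim N(0,2\sigma^2/h),
\end{equation}
where $Z$ is the same statistic computed from the errors. The scaled increments of $D$ are
\begin{equation}\label{incr}
\xi_x=h\{D(x)-D(x-1)\}=Y_{x+h}-2Y_x+Y_{x-h}.
\end{equation}

\subsection{Two selection rules}

Screening produces the set $\cE=\{x:|D(x)|>\lambda\}$. The estimate $\hat\cJ=\{\hat\tau_1<\cdots<\hat\tau_{\hat J}\}$ is a subset of $\cE$.

\begin{definition}
The \emph{local maximum rule}, which is the rule of Niu and Zhang, selects every $x\in\cE$ that is a local maximizer, meaning that $|D(x)|\ge|D(y)|$ for all $y\in I(x)\cap[h,n-h]$.

A \emph{packing} is a subset of $\cE$ whose points have pairwise disjoint neighborhoods. The \emph{packing rule} selects any packing of the largest cardinality.
\end{definition}

For $x\ne y$, both $D(x)+D(y)$ and $D(x)-D(y)$ are nondegenerate Gaussian variables. Hence, almost surely, $|D|$ has no ties and distinct local maximizers are at least $h$ apart.

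\subsection{Computational complexity}\label{sec:comp}

By (\ref{incr}), $\cE$ is computed in $O(n)$ operations. One more pass finds a largest packing: take the smallest point of $\cE$, and then repeatedly take the smallest point of $\cE$ lying at least $2h-1$ beyond the last one taken. By induction, if some packing has a $j$th point, then this scan has a $j$th point that is no larger. So the packing rule keeps the $O(n)$ cost of the SaRa.

\section{Sure coverage property}\label{sec:sc}

The coverage event is
\[
\cC=\{\hat J=J\text{ and }|\hat\tau_j-\tau_j|<h\text{ for all }j\}.
\]
Theorem~1 of Niu and Zhang (2012) assumes
\begin{equation}\label{ass}
S^2>32\log n
\end{equation}
and makes two assertions about the local maximum rule.
\begin{itemize}
\item[(A)] There are $h=h(n)$ and $\lambda=\lambda(n)$ for which $\bP(\cC)\to1$.
\item[(B)] For $h=L/2$ and $\lambda=\delta/2$,
\begin{equation}\label{bound}
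\bP(\cC)>1-8S^{-1}\exp\{\log n-S^2/32\}.
\end{equation}
\end{itemize}
Both hold for the packing rule.

\begin{theorem}\label{th:pack}
The packing rule with $h=\lceil L/2\rceil$ and $\lambda=\delta/2$ satisfies (\ref{bound}). In particular, $\bP(\cC)\to1$ under (\ref{ass}).
\end{theorem}

For the original algorithm we have the following.

\begin{theorem}\label{th:lm}
Consider the local maximum rule.
\begin{itemize}
\item[(a)] If (\ref{ass}) holds and $J\le\sqrt n$, then $\bP(\cC)\to1$ for $h=\lceil 2L/5\rceil$ and $\lambda=3\delta/5$.
\item[(b)] For any $J$, the choice $h=\lceil 4L/11\rceil$ and $\lambda=\delta/2$ gives
\[
\bP(\cC)>1-18S^{-1}\exp\{\log n-S^2/44\}.
\]
In particular, $\bP(\cC)\to1$ if $S^2>44\log n$.
\end{itemize}
\end{theorem}

\begin{remark}
Niu and Zhang are mainly interested in small $J$, although their theorem puts no bound on it. Theorem~\ref{th:lm}(a) confirms (A) in that regime, for their algorithm and with their constant.
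\end{remark}

\begin{remark}
The rounding in Theorem~\ref{th:pack} covers odd $L$ and costs nothing, since an integer smaller than $\lceil L/2\rceil$ is smaller than $L/2$.
\end{remark}

\begin{remark}
The packing rule can be combined with ranking. Run the scan of Section~\ref{sec:comp} from the left and from the right, and list the results in increasing order as $\ell_j$ and $r_j$. On the event used to prove Theorem~\ref{th:pack}, both lie in $I(\tau_j)$ and $\ell_j\le\tau_j\le r_j$. The theorem therefore also holds when $\hat\tau_j$ is the maximizer of $|D|$ on $[\ell_j,r_j]$.
\end{remark}

\section{Counterexamples}\label{sec:ex}

We use models in which large and small jumps alternate:
\begin{equation}\label{alt}
\sigma=1,\quad J\ge3\text{ odd},\quad \tau_j=jL\ \ (j\le J),\quad n\ge(J+1)L,\quad
\delta_j=\begin{cases}M,&j\text{ odd},\\ 1,&j\text{ even}.\end{cases}
\end{equation}
Here $M\ge1$, so $\delta=1$ and $S^2=L$ whatever $M$ is. We call $\tau_j$ \emph{small} if $j$ is even. The large jumps leave little room for a local maximizer near a small change-point.

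\begin{lemma}\label{lem:mask}
In model (\ref{alt}), fix $n$, $J$ and $L$, and let $M\to\infty$. With probability tending to one, the following holds for all $2\le h\le L$ and all small $\tau$: every local maximizer $x\in I(\tau)$ satisfies $|x-\tau|<L-2h+2$.
\end{lemma}

For $h=L/2$ only the three positions $\tau-1,\tau,\tau+1$ remain, and the noise rules out all three with a probability that does not depend on $L$.

\begin{theorem}\label{th:false}
Consider the local maximum rule.
\begin{itemize}
\item[(a)] In model (\ref{alt}), let $L\ge8$ be even, $J=3$, $n=4L$ and $h=L/2$. If $M$ is large enough, then $\bP(\cC)\le0.96$ for every $\lambda$.
\item[(b)] For every $C<44$, there is a sequence of models with $S^2>C\log n$ and $J=o(n)$ for which $\sup_{h,\lambda}\bP(\cC)\to0$.
\end{itemize}
\end{theorem}

Part (a) refutes (B). For example, $L=400$ satisfies (\ref{ass}), and (\ref{bound}) would give $\bP(\cC)>0.997$. Part (b) refutes (A), and shows that $44$ is the best constant in Theorem~\ref{th:lm}(b).

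\section{Discussion}

Under (\ref{ass}), the screening step of the SaRa already carries enough information for sure coverage, and counting extracts it. The local maximum rule can lose this information. It compares $D(x)$ with values of $D$ almost $h$ away, and these depend on observations almost $2h$ away. It therefore needs a buffer between the windows of adjacent change-points. In units of $(\sigma/\delta)^2\log n$, thresholding needs a window $2h$ of length $32$, and the buffer $L-2h$ needs length $12$. Their sum is the constant $44$.

Our counterexamples use very unequal jumps, which the printed theorem allows. We have not determined the best constant for the local maximum rule when all jumps are comparable.

\appendix
\section{Technical proofs}

By rescaling we take $\sigma=1$. For $t>0$, the standard normal tail $\bar\Phi=1-\Phi$ satisfies $\bar\Phi(t)\le e^{-t^2/2}$ and $\bar\Phi(t)<e^{-t^2/2}/(t\sqrt{2\pi})$.

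\subsection{Proof of Theorem \ref{th:pack}}

Since $h\ge L/2$, the event that $|Z(x)|<\delta/2$ for all $x$ fails with probability at most
\[
2n\bar\Phi(S/4)<8S^{-1}\exp\{\log n-S^2/32\}.
\]
On this event, (\ref{tent}) shows that $\cJ\subset\cE$, and that $I(x)$ contains a change-point for every $x\in\cE$. As $L\ge2h-1$, the set $\cJ$ is a packing, so $\hat J\ge J$. On the other hand, the $\hat J$ disjoint intervals $I(\hat\tau_j)$ each contain one of the $J$ change-points. Hence $\hat J=J$, and the $j$th interval contains the $j$th change-point.

Under (\ref{ass}) the failure probability is less than $8/S$, which tends to zero. \qed

\subsection{Proof of Theorem \ref{th:lm}}

Let $0<\lambda<\delta$ and $2h-1\le L$, as is the case in both parts, and put $k=L-2h+2\ge1$. We show that
\begin{equation}\label{master}
\bP(\cC^c)\le 2n\bar\Phi\bigl(\lambda\sqrt{h/2}\bigr)+J\bar\Phi\bigl((\delta-\lambda)\sqrt{h/2}\bigr)+2Je^{-k\delta^2/12}+ne^{-4h\delta^2/49}.
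\end{equation}

\emph{Step 1: Reduction to two events.} Outside an event whose probability is at most the first two terms, $|Z(x)|\le\lambda$ for all $x$ and $\cJ\subset\cE$. Then $\cE$ lies in the union of the disjoint sets $I(\tau_j)$, and we need exactly one selected point in each.

Fix $\tau=\tau_j$, and assume by symmetry that $d=\delta_j>0$. Call $x\in I(\tau)$ a \emph{rival} if $D(x)\ge D(\tau)$. Since $D\ge-\lambda$ on $I(\tau)$, every $x\in I(\tau)$ with $|D(x)|\ge|D(\tau)|$ is a rival. Suppose that neither of the following occurs:
\begin{itemize}
\item[(i)] some rival is at distance at least $k$ from $\tau$;
\item[(ii)] two rivals are at distance at least $h$ from each other.
\end{itemize}
Let $x$ maximize $|D|$ on the range $|x-\tau|\le L-h$. Then $x\in\cE$, and $x$ is at distance at least $h$ from all other change-points. So $x\in I(\tau)$, and $x$ is a rival. As (i) fails, $I(x)$ lies inside the range, so $x$ is selected. Every local maximizer in $I(\tau)$ is a rival, so the failure of (ii) excludes a second one.

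\emph{Step 2: Their probabilities.} For $0\le a,b<h$, put
\[
U_b=h\{D(\tau+b)-D(\tau)\},\qquad V_a=h\{D(\tau-a)-D(\tau)\}.
\]
By (\ref{incr}), each is a random walk with independent $N(-d,6)$ steps, the $i$th steps being $\xi_{\tau+i}$ and $-\xi_{\tau+1-i}$. Ville's inequality states that a nonnegative supermartingale reaches $1$ with probability at most its initial mean. Thus, if $\theta>0$ and a walk $W$ has independent steps $X$ with $\bE e^{\theta X}\le1$, then
\begin{equation}\label{ville}
\bP(W_a\ge0\text{ for some }a\ge m)\le\bE e^{\theta W_m}.
\end{equation}
Taking $\theta=d/6$ shows that (i) has probability at most $2e^{-kd^2/12}$.

Event (ii) requires $U_b\ge0$ and $V_a\ge0$ for some $1\le a,b<h$ with $a\ge h-b$. Fix $b$, take $\theta=d/7$, and let $\bQ$ have density $e^{\theta U_b}/\bE e^{\theta U_b}$. This tilt preserves covariances and adds $\theta\operatorname{Cov}(X,U_b)$ to the mean of each step $X$ of $V$. By (\ref{incr}), this covariance is $0$ for the first $h-b$ steps and $4$ for the others. Hence $\bE_{\bQ}e^{\theta X}$ equals $e^{-4d^2/49}$ for the first $h-b$ steps and $1$ for the others. By (\ref{ville}),
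\begin{align*}
\bP(U_b\ge0,\ V_a\ge0\text{ for some }a\ge h-b)
&\le \bE e^{\theta U_b}\;\bQ(V_a\ge0\text{ for some }a\ge h-b)\\
&\le e^{-4bd^2/49}\,e^{-4(h-b)d^2/49}.
\end{align*}
Summing over $b$ and $j$, and using $d\ge\delta$ and $Jh\le n$, gives (\ref{master}).

\emph{Step 3: The constants.} In (a) we have $k\ge L/5$, so (\ref{master}) is at most
\[
2ne^{-9S^2/250}+Je^{-4S^2/250}+2Je^{-S^2/60}+ne^{-8S^2/245}.
\]
This is at most $2n^{-0.152}+n^{-0.012}+2n^{-1/30}+n^{-11/245}$, which tends to zero.

In (b) we have $h\le(4L+10)/11$, so $k\ge(3L+2)/11$. Put $p=S^{-1}ne^{-S^2/44}$. The first two terms of (\ref{master}) total at most $3n\bar\Phi(S/\sqrt{22})<5.7p$. By $e^{-t}\le(2et)^{-1/2}$ and $L\delta\ge S$, the last two are at most
\[
\frac{2n}{L}e^{-S^2/44}e^{-\delta^2/66}<7p
\qquad\text{and}\qquad
ne^{-S^2/44}e^{-15S^2/2156}<5.2p.
\]
The sum is less than $18p$. \qed

\subsection{Proof of Lemma \ref{lem:mask}}

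For $|x-\tau|\le L$, (\ref{tent}) gives
\[
D(x)=M\,(|x-\tau|-L+h)_+/h+R(x),
\]
where $R$ does not depend on $M$. Let $x\in I(\tau)$ satisfy $|x-\tau|\ge L-2h+2$, and assume by symmetry that $x\ge\tau$. The point $y=\min(x+h-1,\tau+L)$ lies in $I(x)$ and satisfies $y>x$ and $y-\tau>L-h$. So the coefficient of $M$ is strictly larger at $y$ than at $x$. For each realization of the errors, $|D(y)|>|D(x)|$ once $M$ is large. There are only finitely many triples $(h,\tau,x)$, and the lemma follows. \qed

\subsection{Proof of Theorem \ref{th:false}}

In both parts we use the following observation. If $D(y)<D(x)<D(y')$ for some $y,y'\in I(x)$, then $x$ is not a local maximizer of $|D|$.

\medskip\noindent\emph{Part (a).} Let $\tau=2L$. As $h\ge4$, the increments $\xi_{\tau-1},\xi_\tau,\xi_{\tau+1},\xi_{\tau+2}$ are independent, with variance $6$ and means $1,1,-1,-1$. All four are positive with probability
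\[
\{\Phi(6^{-1/2})\bar\Phi(6^{-1/2})\}^2>0.05 .
\]
In that case none of $\tau-1,\tau,\tau+1$ is a local maximizer. For large $M$, Lemma~\ref{lem:mask} excludes the rest of $I(\tau)$ with probability at least $0.99$. So, with probability at least $0.04$, no point of $I(\tau)$ is selected.

\medskip\noindent\emph{Part (b).} We may assume $32\le C<44$. Put $\eta=(44-C)/5$. Use model (\ref{alt}) with $L=\lfloor C\log n\rfloor+1$, and let $J$ be the largest odd integer with $JL\le n/2$. Choose $M$ so that the event in Lemma~\ref{lem:mask} has probability at least $1-1/n$. All estimates below are uniform in $h$ and $\lambda$.

We first show that the noise imitates any perturbation of moderate norm somewhere. Suppose $2h-1\le L$. For $v\in\mathbb R^n$, let $D_v$ be the diagnostic function of the noiseless sequence $\mu+v$. For a small change-point $\tau$ and a constant $\rho>0$,
\begin{equation}\label{shift}
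\bP\bigl(|D-D_v|\le\rho\text{ on }I(\tau)\bigr)\ge c_\rho e^{-\|v\|^2/2},
\end{equation}
where $c_\rho>0$ depends only on $\rho$. Indeed, let $K$ be the symmetric set of error vectors for which $|Z|\le\rho$ on $I(\tau)$. The left side equals
\[
\bP(\varepsilon\in K+v)=e^{-\|v\|^2/2}\,\bE\bigl[1_K(\varepsilon)\cosh\langle v,\varepsilon\rangle\bigr]\ge e^{-\|v\|^2/2}\,\bP(\varepsilon\in K).
\]
The last probability depends only on $h$ and $\rho$. It is positive and at least $1-4he^{-\rho^2h/4}$, so its infimum over $h$ is positive.

The event in (\ref{shift}) involves only the errors in $(\tau-L,\tau+L]$. Translating $v$ along with $\tau$ therefore gives independent events, one for each small change-point, and their number is of order $n/\log n$. Consequently:
\begin{itemize}
\item[($*$)] If $\|v\|^2/2\le\gamma\log n$ for a constant $\gamma<1$, then with probability tending to one the event in (\ref{shift}) occurs at some small $\tau$.
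\end{itemize}
We now distinguish four cases.

\emph{Case 1: $h>L$.} Selected points are at least $h$ apart, so $\cC$ implies
\[
(J-1)h\le\hat\tau_J-\hat\tau_1<(J-1)L+2h.
\]
This gives $(J-3)(h-L)<2L$, which is impossible for large $n$.

\emph{Case 2: $h\le(16-\eta)\log n$ and $\lambda\le1/2$.} On $F=[\tau_J+h,n-h]$ we have $D=Z$. Cut $F$ into blocks of $h$ points, and keep every third full block, starting with the first. The maxima of $|D|$ on the kept blocks are i.i.d., and their number is at least of order $n/\log n$. Each exceeds $1/2$ with probability at least $\bar\Phi(\sqrt{h/8})\ge n^{-1+\eta/16+o(1)}$. With probability tending to one, the largest of them exceeds $1/2$ and is not the first. The maximizer of $|D|$ on $F$ is then at least $\tau_J+2h$ and is selected, so $\cC$ fails.

\emph{Case 3: $h\le(16-\eta)\log n$ and $\lambda>1/2$.} Fix $\theta\in(1/4,1/2)$ with $\theta^2(16-\eta)<1$. Let $v$ equal $\theta$ on $(\tau-h,\tau]$, $-\theta$ on $(\tau,\tau+h]$, and $0$ elsewhere. Then $\|v\|^2/2=\theta^2h$, so ($*$) applies. For $t=|x-\tau|/h<1$,
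\[
D_v(x)=1-t-\theta(2-3t).
\]
This lies between $1-2\theta$ and $\theta$, both of which are in $(0,1/2)$. With $\rho$ small enough, ($*$) gives a small $\tau$ for which $I(\tau)$ misses $\cE$, so $\cC$ fails.

\emph{Case 4: $(16-\eta)\log n<h\le L$.} Put $k=L-2h+2\le(12-3\eta)\log n+3$. By Lemma~\ref{lem:mask}, it suffices to find a small $\tau$ with no local maximizer in $|x-\tau|<k$. We may assume $k\ge1$, that is, $2h-1\le L$. Let $m=\lfloor(12-\eta)\log n\rfloor$ and $q=\lfloor\eta\log n\rfloor$, so that $k+q\le m<h$ for large $n$. Fix $\theta\in(1/6,1/5]$ with $3\theta^2(12-\eta)<1$, and let
\[
v=\theta\sum_{i=1}^m(e_{\tau+i+h}-2e_{\tau+i}+e_{\tau+i-h}),
\]
where the $e_i$ are the coordinate vectors. Then $\|v\|^2/2=3\theta^2m$, so ($*$) applies.

By (\ref{incr}), the increments of $hD_v$ equal $1$ or $1-4\theta$ on $(\tau-m,\tau]$, and $6\theta-1$ on $(\tau,\tau+m]$. All are at least $6\theta-1>0$. Over any $q$ consecutive steps in this range, $D_v$ therefore rises by at least $(6\theta-1)q/L$. For a small enough constant $\rho$, this exceeds $2\rho$ for all large $n$. So ($*$) gives a small $\tau$ with
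\[
D(x-q)<D(x)<D(x+q)\qquad\text{whenever }|x-\tau|<k.
\]
None of these $x$ is a local maximizer, and $\cC$ fails. \qed

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Cho, H. and Kirch, C. (2022). Two-stage data segmentation permitting multiscale change points, heavy tails and dependence. \emph{Ann. Inst. Statist. Math.} \textbf{74} 653--684. arXiv:1910.12486.

Eichinger, B. and Kirch, C. (2018). A MOSUM procedure for the estimation of multiple random change points. \emph{Bernoulli} \textbf{24} 526--564.

Fryzlewicz, P. (2024). Narrowest Significance Pursuit: inference for multiple change-points in linear models. \emph{J. Amer. Statist. Assoc.} \textbf{119}. arXiv:2009.05431.

Hao, N., Niu, Y. S. and Zhang, H. (2013). Multiple change-point detection via a screening and ranking algorithm. \emph{Statist. Sinica} \textbf{23} 1553--1572.

Jang, J. and Walther, G. (2024). Fast and optimal changepoint detection and localization using Bonferroni triplets. arXiv:2410.14866.

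Niu, Y. S., Hao, N. and Zhang, H. (2016). Multiple change-point detection: a selective overview. \emph{Statist. Sci.} \textbf{31} 611--623. arXiv:1512.04093.

Niu, Y. S. and Zhang, H. (2012). The screening and ranking algorithm to detect DNA copy number variations. \emph{Ann. Appl. Stat.} \textbf{6} 1306--1326. Supplement: doi:10.1214/12-AOAS539SUPP.

\endgroup
\end{document}
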